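# A short proof of the reverse-convex approximation theorem for factorable programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunin showed that a factorable nonlinear program with Lipschitz factors and a bounded feasible set has arbitrarily accurate outer approximations by reverse-convex programs. A short, self-contained proof is given here. One quadratic inequality supplies all the underestimators, and one telescoping identity converts their errors into bounds on the original constraints. No recursive propagation of bounds or errors is needed. The polynomial error bounds of the theorem become linear, with a constant independent of the precision. A gap in the original argument for the cost bound is closed, and a direct proof of Bunin's regularity criterion is included.

## 1 Introduction

This note concerns the nonlinear programming (NLP) problem

$$
\begin{array}{rl}
\underset{y\in\mathbb R^N}{\text{minimize}} & f(y)\\
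\text{subject to} & g_k(y)\le 0,\quad k=1,\dots,n_g,\\
& h_k(y)=0,\quad k=1,\dots,n_h,
\end{array}\tag{1}
$$

in which every function is factorable in the sense of Sherali and Wang [10].

**Definition 1 (Factorable function).** A function $F:\mathbb R^N\to\mathbb R$ is *factorable* if there are univariate functions $\phi_{ij}$ with

$$
F(y)=\sum_{i=1}^m\prod_{j=1}^N\phi_{ij}(y_j).
$$

Such problems are usually solved by branch-and-bound with convex relaxations [8]. Bunin [1] proposed replacing (1) by a reverse-convex programming (RCP) problem

$$
\begin{array}{rl}
\underset{x\in\mathbb R^n}{\text{minimize}} & c^Tx\\
\text{subject to} & G_l(x)\le 0,\quad l=1,\dots,n_G,\\
& Cx=d,
\end{array}\tag{2}
$$

with concave $G_l:\mathbb R^n\to\mathbb R$, and then enumerating active sets. The approach rests on the main approximation theorem [1, Theorem 1], which says that the replacement can be made as accurate as desired under two assumptions:

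- **A1.** Every factor $\phi_{ij}$ is Lipschitz on bounded intervals.
- **A2.** The feasible set $\mathcal Y$ of (1) is bounded.

The theorem refers to a global minimizer $y^*$ of (1), so $\mathcal Y$ is taken to be nonempty. It is compact by A1 and A2.

The original proof uses three approximation lemmas, two of which rely on a supplement [2]. It then runs two recursions along each product, one to bound the variables of the relaxed problem and one to track the errors. The proof in Section 2 uses one approximation lemma and neither recursion. The bounds are taken from the exact problem before anything is relaxed, and the errors are controlled by the following observation:

> *Each original constraint function is a weighted sum of the constraint functions into which it is decomposed, and the weights are bounded.*

Section 3 treats the regularity criterion [1, Theorem 2], and Section 4 concludes.

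Throughout, $\|\cdot\|$ is the Euclidean norm and $f^*=f(y^*)$. A constraint written with $\pm$ stands for two constraints. An *outer approximation* of a problem has the same variables and cost, and a feasible set containing that of the problem.

## 2 The RCP Approximation

Approximation by maxima of concave functions goes back to Zangwill [12] and Rozvany [9]. Bunin [2] treats univariate Lipschitz functions by locating where each of a family of parabolas is maximal and then estimating the Lipschitz constant of their maximum. Bilinear terms are handled separately in [1], by a difference-of-convex splitting. More recently, Göß, Burlacu and Martin [5, Section 2] obtained multivariate paraboloid underestimators through a mixed-integer model, and Göß [4, Theorem 4] gave a univariate construction verified by cases.

The approximation property in Lemma 2 below is therefore known. The use of quadratic minorants is classical in abstract convexity [3], and the inequality behind the lemma is familiar from the proof of Korovkin's theorem [7]. Lemma 1 adapts the usual telescoping of a difference of products, and bounding the auxiliary variables in advance is standard practice in global solvers. The contribution here is the short proof that these devices give together.

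### 2.1 The Decomposed Problem

Problem (1) amounts to minimizing $t$ subject to $F(y)\le\tau$ for each of the pairs

$$
(F,\tau)=(f,t),\quad (g_k,0),\quad (h_k,0),\quad (-h_k,0).
$$

Each pair receives its own auxiliary variables $z_1,\dots,z_{m-1}$, $u_{ij}$ $(1\le j\le N)$ and $v_{ij}$ $(1\le j<N)$, where $1\le i\le m$. These are the $z_a$, $Z_b$ and $Z_c$ of [1]. Introduce the abbreviations

$$
v_{iN}=1,\qquad v_{10}=\tau-\sum_{i<m}z_i,\qquad v_{i0}=z_{i-1}\quad(i\ge2),
$$

so that $\sum_i v_{i0}=\tau$. For $1\le j\le N$, put

$$
\alpha_{ij}=\phi_{ij}(y_j)-u_{ij},\qquad \beta_{ij}=u_{ij}v_{ij}-v_{i,j-1}.
$$

The *decomposed problem* of [1] minimizes $t$ subject to the following constraints, for every pair and every $i$:

$$
\pm\alpha_{ij}\le0\ \ (1\le j\le N),\qquad \beta_{i1}\le0,\qquad \pm\beta_{ij}\le0\ \ (1<j<N),\qquad \beta_{iN}=0.\tag{3}
$$

The last constraint is linear, and is omitted if $N=1$. Write $x$ for the vector of all variables and $\mathcal D$ for the feasible set.

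**Lemma 1 (Telescoping identity).** *Let $P_{ij}=\phi_{i1}(y_1)\cdots\phi_{ij}(y_j)$, with $P_{i0}=1$. For every $x$,*

$$
F(y)-\tau=\sum_{i=1}^m\sum_{j=1}^N P_{i,j-1}\,(v_{ij}\alpha_{ij}+\beta_{ij}).\tag{4}
$$

*Proof.* The summand equals $P_{ij}v_{ij}-P_{i,j-1}v_{i,j-1}$, so the inner sum is $P_{iN}-v_{i0}$. Now sum over $i$. ∎

In particular, (3) implies $F(y)\le\tau$. It also forces

$$
u_{ij}=\phi_{ij}(y_j),\qquad v_{ij}=\prod_{s>j}\phi_{is}(y_s)\qquad(j\ge1).
$$

Conversely, if $F(y)\le\tau$, then these values and $z_{i-1}=P_{iN}$ $(i\ge2)$ satisfy (3). Hence every point of $\mathcal D$ has $y\in\mathcal Y$ and $t\ge f^*$, and some $\hat x\in\mathcal D$ has $(y,t)=(y^*,f^*)$.

The forced values are continuous functions on the compact set $\mathcal Y$. Thus, for some $R\ge1$, every point of $\mathcal D$ satisfies the linear inequalities

$$
-R\le y_j,\ u_{ij},\ v_{ij}\le R\qquad(j\ge1).\tag{5}
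$$

### 2.2 Approximation by Concave Paraboloids

**Lemma 2 (Underapproximation on a box).** *Let $\psi$ be Lipschitz on a compact box $B$, and let $\epsilon>0$. There are finitely many concave quadratics $p_a$ whose maximum $p$ satisfies $\epsilon/4\le\psi-p\le\epsilon$ on $B$.*

*Proof.* Let $\kappa>0$ be a Lipschitz constant and set $\mu=\kappa^2/\epsilon$. By the inequality of arithmetic and geometric means,

$$
|\psi(w)-\psi(a)|\le\epsilon/4+\mu\|w-a\|^2\qquad(w,a\in B).\tag{6}
$$

Therefore $p_a(w)=\psi(a)-\epsilon/2-\mu\|w-a\|^2$ satisfies

$$
\epsilon/4\le\psi(w)-p_a(w)\le3\epsilon/4+2\mu\|w-a\|^2 .
$$

Let $a$ run through a finite grid in $B$ so fine that each $w\in B$ has a grid point with $2\mu\|w-a\|^2\le\epsilon/4$. ∎

Every inequality in (3) has the form $\psi(w)+\ell(x)\le0$. Here $\ell$ is linear, $w$ consists of one or two of the variables bounded in (5), and $\psi$ is $\pm\phi_{ij}(y_j)$ or $\pm u_{ij}v_{ij}$. In each case $\psi$ is Lipschitz on the box given by (5). Using Lemma 2, replace the inequality by the concave constraints

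$$
p_a(w)+\ell(x)\le0\quad\text{for all grid points }a.
$$

Keep the cost $t$ and the linear equalities, and impose (5). The result is a problem of the form (2), denoted $\mathrm{RCP}_\epsilon$.

At a feasible point of $\mathrm{RCP}_\epsilon$, the *approximation error* of an inequality is $\zeta=\psi(w)-p(w)$. Since $p(w)+\ell(x)\le0$,

$$
\psi(w)+\ell(x)\le\zeta,\qquad 0\le\zeta\le\epsilon.\tag{7}
$$

Let $\zeta_F$ be the vector of errors of the inequalities belonging to $F$. Let $M$ bound all the $|P_{ij}|$, for all pairs, on $[-R,R]^N$, and define

$$
q(\zeta_F)=RM\cdot(\text{sum of the entries of }\zeta_F).
$$

This is a linear polynomial that vanishes at the origin, and its coefficients do not depend on $\epsilon$.

**Theorem 1 (Reverse-convex approximation of Problem (1)).** *Assume A1 and A2, and let $\epsilon>0$. Then*

*(i) $\mathrm{RCP}_\epsilon$ is an outer approximation of the decomposed problem and has a global solution.*

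*Every global solution $x^*=(y^*_{app},t^*,\dots)$ satisfies*

*(ii) $t^*\le f^*$ and $f(y^*_{app})\le f^*+q(\zeta_f)$;*

*(iii) $g_k(y^*_{app})\le q(\zeta_{g_k})$ and $|h_k(y^*_{app})|\le\max\{q(\zeta_{h_k}),\,q(\zeta_{-h_k})\}$ for all $k$.*

*If the linear inequalities*

$$
t\ \ge\ f^*-\frac\epsilon4\pm\frac{\epsilon}{8R}\,(y_j-y_j^*),\qquad j=1,\dots,N,\tag{8}
$$

*are appended to $\mathrm{RCP}_\epsilon$, then (i)–(iii) remain true, and every global solution also satisfies*

*(ii′) $f(y^*_{app})\le f(y^*)$.*

Statements (i), (ii′) and (iii) give the three assertions of [1, Theorem 1]. Section 2.3 explains why (ii) and (ii′) are kept apart.

*Proof.* The arguments for (i)–(iii) apply with or without (8).

(i) Points of $\mathcal D$ satisfy (5), and they satisfy the concave constraints because $p\le\psi$. They satisfy (8) because $t\ge f^*$ and $|y_j-y_j^*|\le2R$. So the approximation is outer.

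The feasible points with $t\le f^*$ form a closed set containing $\hat x$. On this set, (5) and (7) give $v_{i0}\ge u_{i1}v_{i1}-\epsilon\ge-R^2-\epsilon$, while $\sum_iv_{i0}=\tau$ is bounded above. Hence all the $v_{i0}$ are bounded, and so are $t$ and the $z_i$. The set is therefore compact, and the minimum $t^*\le f^*$ is attained.

(ii), (iii) Consider (4) at a feasible point. The coefficient of each $\alpha_{ij}$ and $\beta_{ij}$ has absolute value at most $RM$. The coefficient of $\beta_{i1}$ is $1$, and $\beta_{iN}=0$ if $N>1$. All the other $\alpha_{ij}$ and $\beta_{ij}$ occur in (3) with both signs. Thus $F(y)-\tau$ is a combination of the left-hand sides of the inequalities (3), with weights in $[0,RM]$. By (7),

$$
F(y)-\tau\le q(\zeta_F).
$$

Apply this at $x^*$ with $F=f$, $g_k$, $h_k$ and $-h_k$.

(ii′) Lower the $t$-coordinate of $\hat x$ by $\epsilon/4$. In (3), $t$ occurs only in the inequality $\beta_{11}\le0$ belonging to $f$, with coefficient $-1$, and Lemma 2 relaxes that inequality by at least $\epsilon/4$. The new point also satisfies (8), so it is feasible and $t^*\le f^*-\epsilon/4$. Now (8) forces $y^*_{app}=y^*$. ∎

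Each $F$ has at most $4mN$ inequalities, so $q(\zeta_F)\le4mNRM\,\epsilon$. All the tolerances therefore tend to zero at least linearly in $\epsilon$.

### 2.3 An Example Concerning the Cost Bound

The argument offered for (ii′) in [1] compares the optimal values of the two problems. It establishes $t^*\le f^*$. This is not enough for (ii′), because the constraint $f(y)\le t$ has itself been relaxed.

*Example 1 (The relaxed value and the true cost).* In [1, Example 6], the function $(\sin y_1)(-y_1+0.3y_2)$ is minimized over $[-2,2]\times[-5,5]$, where $f^*\approx-3.22$. All the RCP values reported there are below $f^*$. The reported solutions, however, are $y^*_{app}=\pm(2,-5)$, whose true cost is $-3.5\sin2\approx-3.18>f^*$.

In general, whenever $y^*_{app}$ is feasible for (1), statement (ii′) says that it is an exact global minimizer. A fine grid alone does not ensure this. The inequalities (8) do, but they use $y^*$, so (ii′) should be read as an existence statement. For computation one uses $\mathrm{RCP}_\epsilon$ without (8), which satisfies (i)–(iii) and requires only the bound $R$, Lipschitz constants and function values.

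## 3 RCP Regularity

Enumeration recovers a minimizer of (2) by reversing its active constraints and maximizing the cost, an idea due to Ueing [11]. Let $x^*$ be a global minimizer of (2), let $A=\{l:G_l(x^*)=0\}$, and let $C$ have $n_C$ rows. As in [1], suppose that the $G_l$ are differentiable at $x^*$, and that the active gradients together with the rows of $C$ are linearly independent.

**Definition 2 (Regular RCP problem).** Problem (2) is *regular* if $A$ has $n-n_C$ elements and $x^*$ is the unique solution of the convex problem

$$
\text{maximize } c^Tx\quad\text{subject to}\quad G_l(x)\ge0\ \ (l\in A),\qquad Cx=d.\tag{9}
$$

The following criterion is [1, Theorem 2]. It is proved there through three linearized programs and two results of Hillestad and Jacobsen [6]. The same linearization idea can be applied directly.

**Theorem 2 (Strict minimizers give regularity).** *If $x^*$ is a strict local minimizer, then (2) is regular.*

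*Proof.* Suppose that $e\ne0$, $Ce=0$ and $\nabla G_l(x^*)^Te\le0$ for all $l\in A$. Then $x^*+se$ is feasible for small $s>0$, by concavity for $l\in A$ and by continuity for $l\notin A$. Strictness gives $c^Te>0$.

If some $e\neq0$ were orthogonal to the active gradients and the rows of $C$, this would apply to both $e$ and $-e$, which is impossible. These independent vectors therefore span $\mathbb R^n$, and $A$ has $n-n_C$ elements.

Finally, $x^*$ is feasible for (9). For any other feasible $x$, concavity gives $0\le G_l(x)\le\nabla G_l(x^*)^T(x-x^*)$ for $l\in A$. Taking $e=x^*-x$ yields $c^Tx<c^Tx^*$. ∎

## 4 Concluding Remarks

The proof of Theorem 1(i)–(iii) uses only that $p$ is a finite maximum of concave functions with $0\le\psi-p\le\epsilon$ on the box (5). It therefore covers every such choice of underestimators. This includes the difference-of-convex construction for bilinear terms in [1], which needs fewer pieces than the uniform grid of Lemma 2.

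Assumption A1 can also be weakened to continuity, since the Lipschitz constant is used only to obtain (6). If $\psi$ is continuous on $B$, choose $\delta>0$ such that $|\psi(w)-\psi(a)|\le\epsilon/4$ whenever $\|w-a\|\le\delta$. Then (6) holds with $\mu=2\max_B|\psi|/\delta^2$, and the rest of the proof is unchanged.
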